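\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand\E{\mathbb E}
\newcommand\cA{\mathcal A}
\newcommand\cN{\mathcal N}
\newcommand\cJ{\mathcal J}
\newcommand\cZ{\mathcal Z}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Inn}{Inn}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Id}{Id}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coroll}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

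\title[Infinite divisibility and the operator-valued S-transform]{Infinite divisibility and the operator-valued S-transform\\ over a finite-dimensional algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the infinitely divisible laws for free multiplicative convolution with amalgamation over a finite-dimensional $C^*$-algebra, among the tracial $*$-distributions of bounded operators with invertible mean or trivial kernel. Each of them lies on a continuous convolution semigroup and is, up to similarity, the product of an explicit idempotent and a free stochastic exponential. When the mean is invertible, the S-transform is found by solving a Lax equation for the twist in Dykema's formula.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Free multiplicative convolution describes products of freely independent random variables. In the scalar-valued theory, Voiculescu's S-transform turns it into a product of functions. Bercovici and Voiculescu \cite{BV} used this to find the infinitely divisible laws of unitary and of bounded positive variables. When the mean is nonzero, these are the laws whose S-transform is the exponential of a function of L\'evy--Khinchin type. The additive counterpart of their theorem has been extended to variables with expectations in an algebra $B$, see \cite{Speicher,BPV,PV}. To our knowledge the multiplicative theorem has not. Background on operator-valued free probability can be found in \cite{Speicher,Voi}.

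The obstacle appears in Dykema's formula \cite{Dyk1,Dyk2} for the product of two free variables,
\begin{equation}\label{eq:twist}
 S_{ab}=S_b\cdot S_a\circ U_b,\qquad U_b:=S_b^{-1}\cdot I\cdot S_b .
\end{equation}
Ebrahimi-Fard and Ringeard \cite{ER} named the twist $U_b$ the U-transform and showed that $U_{ab}=U_a\circ U_b$. They studied the resulting group of formal series in \cite{ER2}. Taking a convolution root therefore involves taking a root for composition, and the logarithm of the S-transform is no longer additive. Roots need not even stay bounded: the square roots of $1$ in $M_2(\mathbb C)$ form an unbounded set. The purpose of this paper is to classify infinitely divisible laws in spite of this.

To be precise, let $B$ be a finite-dimensional $C^*$-algebra with a faithful tracial state. By a law we mean the $B$-valued $*$-distribution of a bounded operator $a$ in a tracial von Neumann algebra containing $B$. The operator need not be normal. Assume that $\E(a)$ is invertible or that $a$ has trivial kernel. Theorem \ref{thm:main} states that the following are equivalent for the law $\mu$ of $a$:
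\begin{enumerate}
\item $\mu$ has convolution roots of all orders;
\item $\mu$ lies on a continuous convolution semigroup;
\item $\mu$ is the law of $g\,w\,c\,g^{-1}$, with factors as described next.
\end{enumerate}
Here $g\in B$ is invertible, and $B$, $w$, $c$ are free over a $*$-subalgebra $D\subseteq B$. The unitary $w$ commutes with $D$. It equals $1$ on a central projection $p$ of $D$ with $pBp\subseteq D$, and it is a Haar unitary on $1-p$. The factor $c$ is a free stochastic exponential over $D$, specified by a drift $\gamma$, a semicircular part $s$ and a jump $y$.

If $\E(a)$ is invertible, then $w=1$ and $D=B$, and we may take $g=1$. Theorem \ref{thm:lax} then shows that $S_a$ is the value at $t=1$ of the solution of
\[
 \partial_tS_t=-S_t\,K(U_t),\qquad \partial_tU_t=[K(U_t),U_t],\qquad
 K(b)=\gamma+\E(sbs)+\int yby\,(1-by)^{-1},
\]
with $S_0=1$ and $U_0=I$. For $B=\mathbb C$ the second equation is trivial and we recover $S_a=e^{-K}$. In general it is a Hamiltonian system. For free unitary Brownian motions over $M_2(\mathbb C)$ it includes Euler's equations for a rigid body.

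We also classify the idempotent laws of unitaries and decide when the convolution powers of a unitary law converge, in analogy with the theorem of Kawada and It\^o \cite{KI}. For tuples of nonzero bounded operators in a scalar-valued tracial space, multiplied componentwise as in \cite{NS}, the classification of infinitely divisible laws needs no assumption on means or kernels (Corollary \ref{cor:tuples}). It seems to be new even for a single operator that is neither unitary nor R-diagonal.

The closest earlier work concerns dual groups, which cover the case $B=M_d(\mathbb C)$. Semigroups that start at the unit correspond there to conditionally positive generators \cite{BGS,SV}. C\'ebron and Ulrich \cite{CU} studied the unitary ones and found the absorbing idempotent, which is our case $D=\mathbb C$, $p=0$. These results take a semigroup as given, whereas our main task is to produce one. For probability measures on linear Lie groups this is the embedding theorem of Dani and McCrudden \cite{DM2}, and semigroups are then described by Hunt's formula \cite{Hunt}. We follow their plan of proving compactness of factors modulo a centraliser \cite{DM1} and then compactness of suitable roots. Our laws have no support in a group and their convolution is not bilinear, so the individual steps need different arguments.

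We do not treat unbounded variables or non-tracial expectations. Apart from tuples, we also leave open the case where the mean is singular and the kernel is nontrivial.

The paper is organised as follows. Section \ref{sec:idem} introduces the convolution monoid and determines its non-degenerate idempotents. Section \ref{sec:semi} constructs exponentials and classifies the continuous semigroups that start at such an idempotent. Section \ref{sec:id} contains the main theorem and the formula for the S-transform. Appendix \ref{app} shows that Khinchin's limit theorem fails over $\mathbb C^3$, and that embedding in a semigroup of unitary laws can fail when $B$ has infinite dimension.

\section{Operator-valued laws and idempotents}\label{sec:idem}

\subsection{The convolution monoid}

Throughout, $B$ is a finite-dimensional $C^*$-algebra with a faithful tracial state $\tau$, and $B^\times$ is its group of units. Subalgebras contain the unit.

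\begin{defn}
\begin{enumerate}
\item A \emph{random variable} over $B$ is an element $a$ of a von Neumann algebra $\cA\supseteq B$ with a faithful normal tracial state extending $\tau$. We write $\|a\|_2=\tau(a^*a)^{1/2}$. The trace-preserving conditional expectation onto $\cN\subseteq\cA$ is denoted by $\E_\cN$, and $\E:=\E_B$.
\item The \emph{law} of $a$ is the map $\mu_a:P\mapsto\E(P(a))$ on the algebra $B\langle X,X^*\rangle$ of noncommutative polynomials. The set $\Sigma_B$ of laws has the metrisable topology of pointwise convergence.
\item If $a$ and $a'$ are $*$-free over $B$, we put $\mu_a\boxtimes\mu_{a'}:=\mu_{aa'}$. We abbreviate $\mu\boxtimes\nu$ to $\mu\nu$ and identify $b\in B$ with its law. Thus $\mu^n$ is a convolution power, and $g\mu_ag^{-1}=\mu_{gag^{-1}}$.
\end{enumerate}
\end{defn}

\begin{rmk}\label{rmk:basic}
We use the following standard facts, see \cite{Speicher,Voi} for amalgamated free products.
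\begin{enumerate}
\item The law of $a$ determines $W^*(B,a)$ with its trace. In particular it determines $\|\mu_a\|:=\|a\|$, and whether $a$ is unitary or has trivial kernel. The sets $\{\|\mu\|\le R\}$ are compact, as one sees by taking tracial ultraproducts.
\item The moments of degree at most $k$ of $\mu\nu$ are polynomials in those of $\mu$ and $\nu$. Hence $\Sigma_B$ is a monoid with continuous multiplication.
\item Let $D\subseteq B$ be a $*$-subalgebra. A variable $a\in\cA$ over $D$ is also a variable over $B$ in $B*_D\cA$. This defines a continuous injection $\Ind:\Sigma_D\to\Sigma_B$, whose image consists of the laws of variables free from $B$ over $D$. Its inverse is continuous on the image. It is a morphism, because $(B*_D\cA_1)*_B(B*_D\cA_2)=B*_D\cA_1*_D\cA_2$.
\item If $\cA_1$ and $\cA_2$ are free over $B$, then $\E_{\cA_1}$ coincides with $\E$ on $\cA_2$.
\end{enumerate}
\end{rmk}

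\begin{lem}\label{lem:var}
Let $\cA_1,\cA_2$ be free over $B$. Let $c\in\cA_1$ satisfy $\E(c^*c)\ge\lambda\ge0$, and let $h=h^*\in\cA_2$ satisfy $\E(h)=0$. Then $chc^*$ is orthogonal to $\cA_1$ and $\|chc^*\|_2\ge\lambda\|h\|_2$.
\end{lem}

\begin{proof}
The first claim follows from Remark \ref{rmk:basic}(4). Write $c^*c=\beta+k$ with $\beta=\E(c^*c)$. By freeness $\tau(hkhk)=\tau(h\beta hk)=0$, so $\|chc^*\|_2^2=\tau(h\beta h\beta)\ge\lambda^2\|h\|_2^2$.
\end{proof}

\begin{defn}
Let $\mu=\mu_a$ and $\Phi_\mu(b):=\E(aba^*)$. The adjoint of $\Phi_\mu$ on $L^2(B)$ is $\Phi_\mu^*(b)=\E(a^*ba)$.
\begin{enumerate}
\item The \emph{linear part} of $\mu$ is $L(\mu):=(\E(a),\Phi_\mu)\in B\times\End(B)$.
\item The law $\mu$ is \emph{non-degenerate} if $\Phi_\mu(1)$ and $\Phi_\mu^*(1)$ are invertible.
\item The law $\mu$ is \emph{regular} if $\E(a)\in B^\times$ or $a$ has trivial kernel.
\end{enumerate}
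\end{defn}

\begin{lem}\label{lem:reg}
\begin{enumerate}
\item The map $L$ is a continuous morphism of monoids.
\item Regular laws are non-degenerate. If $\nu\nu'$ is regular, so are $\nu$ and $\nu'$.
\item Products of non-degenerate laws are non-degenerate. If $\nu\nu'=\nu'\nu$ is non-degenerate, so is $\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Item (1) follows from Remark \ref{rmk:basic}(4). In a tracial von Neumann algebra, the kernels of $a$ and $a^*$ have the same trace. If $\mu_a$ is degenerate, then $af=0$ or $a^*f=0$ for a nonzero projection $f\in B$, so $\mu_a$ is not regular. If $cc'$ is injective, so are $c'$ and $c^*$, hence also $c$. If $\E(c)\E(c')$ is invertible, so are both factors. This proves (2). Item (3) follows from positivity of the maps $\Phi$, using $\Phi_{\nu\nu'}(1)\le\|\nu'\|^2\Phi_\nu(1)$ and $\Phi^*_{\nu'\nu}(1)\le\|\nu'\|^2\Phi^*_\nu(1)$.
\end{proof}

\subsection{Stable letters}

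\begin{defn}
A pair $(D,p)$ is \emph{admissible} if $D\subseteq B$ is a $*$-subalgebra and $p$ is a central projection of $D$ with $pBp\subseteq D$. Put $q=1-p$, and let $z$ be the Haar unitary generating $L^\infty(\mathbb T)$.
\begin{enumerate}
\item Let $\eps_p\in\Sigma_D$ be the law of $p\otimes1+q\otimes z\in D\otimes L^\infty(\mathbb T)$, and let $\eps_{D,p}:=\Ind\eps_p\in\Sigma_B$.
\item A \emph{stable letter} over a tracial von Neumann algebra $\cN\supseteq D$ is a variable with law $\eps_p$ over $D$ that is free from $\cN$ over $D$.
\end{enumerate}
\end{defn}

The name and the following criterion are borrowed from HNN extensions, see \cite{Ueda}.

\begin{lem}\label{lem:britton}
Let $w$ be a unitary commuting with $D$, with $wp=p$, and put $v=wq$. Call a word
\[
 v^{e_1}x_1v^{e_2}\cdots x_{k-1}v^{e_k},\qquad k\ge1,\quad e_i\in\{1,*\},\quad x_i\in q\cN q,
\]
\emph{reduced} if $\E_D(x_i)=0$ whenever $e_i\ne e_{i+1}$. Then $w$ is a stable letter over $\cN$ if and only if $\E_\cN$ vanishes on all reduced words.
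\end{lem}

\begin{proof}
Suppose $w$ is a stable letter. Split each $x_i$ into its centred part and $\E_D(x_i)$, which commutes with $v$. A reduced word becomes a sum of alternating products of centred elements of $\cN$ and centred elements $dv^m$ or $dv^{*m}$, with $d\in D$ and $m\ge1$. By freeness, such products are orthogonal to $\cN$.

Conversely, we have $vdv^*=v^*dv=d$ for $d\in qD$. By induction on the length, every word in $\cN$, $w$ and $w^*$ is thus a sum of an element of $\cN$ and of reduced words multiplied on both sides by elements of $\cN$. The vanishing condition therefore determines the joint distribution of $\cN$ and $w$.
\end{proof}

\begin{lem}\label{lem:stable}
Let $w$ be a stable letter over $\cN$.
\begin{enumerate}
\item If $u\in\cN$ is a unitary commuting with $D$ and $up=p$, then $uw$ and $wu$ are stable letters over $\cN$.
\item If $\cN\supseteq B$, then $wBw^*$ and $\cN$ are free over $D$.
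\item The law $\eps_p$ is central in $\Sigma_D$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By traciality $\E_D(uxu^*)=\E_D(u^*xu)=\E_D(x)$. So a reduced word in $uv$ or $vu$ is a reduced word in $v$, up to outer factors in $\cN$.

(2) If $b\in B$ and $\E_D(b)=0$, then $pbp=\E_D(pbp)=0$, and hence $wbw^*=vbv^*+pbv^*+vbp$. Expand in this way an alternating product of such elements and of elements $x\in\cN$ with $\E_D(x)=0$. Between two letters with different exponents we find $qbq$, $qxq$ or $qbpxpb'q$. The first two are centred over $D$. So is the third, since $\E(pxp)$ lies in $pBp\subseteq D$ and therefore equals $\E_D(pxp)=0$. All terms are thus reduced up to outer factors, and have expectation zero.

(3) We have $aw=w^*(wa)w$, and $w$ commutes with $D$.
\end{proof}

\begin{lem}\label{lem:corner}
For every $\mu\in\Sigma_B$, the law $\eps_{D,p}\,\mu\,\eps_{D,p}$ belongs to $\Ind\Sigma_D$.
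\end{lem}

\begin{proof}
Let $a\in\cA$ have law $\mu$. Take $w_1,w_2,w_3$ with law $\eps_p$ such that $\cA,w_1,w_2,w_3$ are free over $D$. Then $c=w_1aw_2$ has the law in question. By two applications of Lemma \ref{lem:stable}(1), replacing $(w_1,w_2)$ with $(w_3^*w_1,w_2w_3)$ does not change the joint distribution with $\cA$. So $(B,c)$ has the same joint distribution as $(B,w_3^*cw_3)$, and hence as $(w_3Bw_3^*,c)$. The last pair is free over $D$, by Lemma \ref{lem:stable}(2) with $\cN=W^*(\cA,w_1,w_2)$.
\end{proof}

\subsection{Idempotents and limits of convolution powers}

\begin{lem}\label{lem:two}
Let $\mu_1,\mu_2$ be laws of unitaries with $L(\mu_1)=L(\mu_2)=(p,\E_D)$, where $p\in B$ is a projection and $D\subseteq B$ is a $*$-subalgebra. Then $(D,p)$ is admissible and $\mu_1\mu_2=\eps_{D,p}$.
\end{lem}

\begin{proof}
Let $u_1,u_2$ be free with these laws. An element with the same $2$-norm as its expectation is equal to it. Hence $u_ip=pu_i=p$, and $u_idu_i^*=d$ for $d\in D$. It follows that $p=\E(u_i)$ commutes with $D$. Also $pBp$ is fixed by $\Phi_{\mu_i}$, so it lies in $D$.

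Put $v_i=u_iq$. A reduced word in $v=v_1v_2$ over $B$ is an alternating product of elements of $W^*(B,u_1)$ and $W^*(B,u_2)$. Up to factors in $B$, its letters are $v_i$, $v_i^*$, $v_2xv_2^*$ and $v_1^*xv_1$, where $x\in qBq$ and $\E_D(x)=0$. They are all centred over $B$, because $\Phi_{\mu_i}=\Phi_{\mu_i}^*=\E_D$. Lemma \ref{lem:britton} now applies.
\end{proof}

\begin{thm}\label{thm:idem}
The idempotent laws of unitaries are the $\eps_{D,p}$ with $(D,p)$ admissible. The non-degenerate idempotents of $\Sigma_B$ are the laws $e=g\,\eps_{D,p}\,g^{-1}$ with $g\in B^\times$, and one can take $g=\Phi_e(1)^{1/2}$. The map $L$ is injective on every subgroup of $\Sigma_B$ whose neutral element is non-degenerate.
\end{thm}

\begin{proof}
For a stable letter $w$ over $B$, Lemma \ref{lem:britton} gives $\E(w)=p$ and $\E(wbw^*)=pbp+\E_D(qbq)=\E_D(b)$. So $\eps_{D,p}$ is idempotent by Lemma \ref{lem:two}.

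Conversely, let $e$ be the idempotent law of a unitary $u$. Then $\E(u)$ and $\Phi_e$ are idempotent contractions of $L^2(B)$, hence orthogonal projections. The range of $\Phi_e$ is the $*$-algebra $D=\{b\in B: ubu^*=b\}$. Lemma \ref{lem:two} gives $e=e^2=\eps_{D,p}$ with $p=\E(u)$.

Now let $e$ be any non-degenerate idempotent, and let $g=\Phi_e(1)^{1/2}$. Since $\Phi_e(g^2)=g^2$, we may replace $e$ with $g^{-1}eg$ and assume $\Phi_e(1)=1$. Let $a_1,a_2$ be free with law $e$, and put $h=a_2a_2^*-1$. The sum
\[
 (a_1a_2)(a_1a_2)^*=a_1a_1^*+a_1ha_1^*
\]
is orthogonal, and it has the same $2$-norm as its first term. Lemma \ref{lem:var} gives $h=0$, so $a_2$ is unitary.

Finally, consider a subgroup with neutral element $e$. After conjugation, $e=\eps_{D,p}$. Let $\mu$ be an element with $L(\mu)=L(e)$. Its inverse $\mu'$ also has linear part $L(e)$. If $a,a'$ are free with laws $\mu,\mu'$, then $aa'a'^*a^*=1$. Taking the expectation onto $W^*(B,a)$ yields $aa^*=1$. By Lemma \ref{lem:two}, $\mu=\mu e=e$.
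\end{proof}

\begin{coroll}
Let $\mu$ be the law of a unitary $u$. Then $\mu^n$ converges if and only if neither $\E(u)$ nor $\Phi_\mu$ has an eigenvalue of modulus one other than $1$. The limit is $\eps_{D,p}$, where $D=B\cap\{u\}'$ and $p=\lim\E(u)^n$.
\end{coroll}

\begin{proof}
The condition says that the powers of the contraction $L(\mu)$ converge, so it is necessary. If it holds, they converge to $(p,\E_D)$. Every limit point of $\mu^n=\mu^{\lfloor n/2\rfloor}\mu^{\lceil n/2\rceil}$ is then a product as in Lemma \ref{lem:two}.
\end{proof}

\section{Convolution semigroups}\label{sec:semi}

\subsection{L\'evy triples}

Let $\cJ\subset B\langle X,X^*\rangle$ be the ideal generated by $X$ and $X^*$.

\begin{defn}
\begin{enumerate}
\item A \emph{L\'evy triple} $(\gamma,s,y)$ over $B$ consists of
\begin{itemize}
\item an element $\gamma\in B$;
\item a random variable $s$ such that the only nonzero $B$-valued free cumulants of $(s,s^*)$ have order two;
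\item an element $y$ with $\Tr(y^*y)<\infty$ of a von Neumann algebra $\cN$, equipped with a faithful normal semifinite trace $\Tr$ and a unital $*$-morphism $B\to\cN$.
\end{itemize}
For $h\in L^1(\cN)$, we define $\int h\in B$ by $\tau(b\int h)=\Tr(bh)$ for all $b\in B$.
\item The \emph{generator} of the triple is the $B$-bimodule map $\xi:\cJ\to B$ with $\xi(X)=\gamma$, $\xi(X^*)=\gamma^*$ and, for monomials $P$,
\[
 \xi(P)=\E(P(s))+\int P(y)\quad(\deg P=2),\qquad \xi(P)=\int P(y)\quad(\deg P\ge3).
\]
\item A sequence of random variables $x_n$, indexed by an infinite set of positive integers, is \emph{tangent} to a map $\xi:\cJ\to B$ if $\sup\|x_n\|<\infty$ and $n\,\E(P(x_n))\to\xi(P)$ for all $P\in\cJ$.
\end{enumerate}
\end{defn}

The next lemma is the additive L\'evy--Khinchin representation in tracial form; compare \cite{Speicher,PV,Yang}.

\begin{lem}\label{lem:triple}
A map $\xi:\cJ\to B$ has a tangent sequence if and only if it is the generator of a L\'evy triple.
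\end{lem}

\begin{proof}
Let a triple be given, and let $f\in\cN$ be a projection of finite trace commuting with $B$. Embed $B$ in $f\cN f\oplus B$ by $b\mapsto bf\oplus b$. For large $n$, the map
\[
 h\oplus b\longmapsto \tfrac1n\Tr(h)+\tau(b)-\tfrac1n\Tr(bf)
\]
is a faithful tracial state extending $\tau$. Take $y_n=fyf\oplus0$, free from $s$, and put
\[
 x_n=y_n-\E(y_n)+n^{-1/2}s+n^{-1}\gamma .
\]
Since $\tau(|y_n|)=O(1/n)$, the mixed terms in the moments of $x_n$ are $O(n^{-3/2})$. Hence $(x_n)$ is tangent to the generator of $(\gamma,s,fyf)$, and $\|x_n\|\le\|y\|+1$ for large $n$. Every projection of finite trace lies under some such $f$: take the supremum of its conjugates under a finite group of unitaries spanning $B$. So $fyf$ can be made to converge to $y$ in $L^2(\cN)$, and a diagonal argument concludes.

Conversely, suppose $\xi$ has a tangent sequence. The form $\langle P,Q\rangle=\tau(\xi(P^*Q))$ on $\cJ$ is positive semidefinite and satisfies $\langle P,Q\rangle=\langle Q^*,P^*\rangle$. On the associated Hilbert space, left and right multiplications by polynomials are bounded. Let $H_1$ be the closure of $\cJ^2$, let $H_0$ be its orthogonal complement, and write $P=P_0+P_1$ accordingly. Both subspaces are invariant under multiplications and under the involution, and $\cJ$ acts as zero on $H_0$ from both sides.

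The vectors $P_1$, with product $P_1Q_1:=(PQ)_1$, therefore form a Hilbert algebra dense in $H_1$. By \cite[Part I, Ch.~5 and 6]{Dix}, its left von Neumann algebra $\cN$ is the commutant of the right multiplications, so it contains the left action of $B$. Moreover $\cN$ has a faithful normal semifinite trace with $\Tr(P(y)^*Q(y))=\langle P_1,Q_1\rangle$, where $y$ is left multiplication by $X$. If $H_1=0$, we simply take $y=0$.

Put $\eta(P)=\xi(P)-\int P(y)$ for $P\in\cJ^2$. This is a bimodule map with $\tau(\eta(P^*Q))=\langle P_0,Q_0\rangle$. So it vanishes in degrees at least three. In degree two it is a completely positive covariance satisfying $\tau(\eta(PQ))=\tau(\eta(QP))$. Every such covariance is realised by a semicircular system in a tracial von Neumann algebra \cite{Shl}. This provides $s$, and we set $\gamma=\xi(X)$.
\end{proof}

\subsection{The exponential of a generator}

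We need a norm bound that does not deteriorate with the number of factors. Scalar-valued bounds for long free products were obtained by Kargin \cite{Kar} with a different method.

\begin{lem}\label{lem:norm}
Let $x_1,\dots,x_m$ be free over $B$ with $\|x_k\|\le R$. Suppose that $\E(x_k)$, $\E(x_k^*x_k)$ and $\E(x_kx_k^*)$ have norm at most $\delta\le1$. Then, with $N=4(R+1)^2$,
\[
 \|(1+x_1)\cdots(1+x_m)\|^2\le(1+N)\,e^{10Nm\delta}.
\]
\end{lem}

\begin{proof}
Let $\cA_k=W^*(B,x_k)$. On the $L^2$-space of their free product, let $p_k$ be the projection onto the closed span of the alternating centred words that begin in $\cA_k$. The $p_k$ are mutually orthogonal, and $(1-p_k)x(1-p_k)=\E(x)(1-p_k)$ for $x\in\cA_k$. Hence
\[
 \|(1-p_k)x_k(1-p_k)\|\le\delta,\qquad \|x_k(1-p_k)\|\le\sqrt\delta,\qquad \|(1-p_k)x_k\|\le\sqrt\delta .
\]
Put $P_k=p_1+\dots+p_k$. For a vector $\zeta$, let $h=\|p_k\zeta\|$. The bounds above give
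\[
 |\langle\zeta,x_k\zeta\rangle|\le2\delta\|\zeta\|^2+(R+1)h^2,\quad
 \|x_k\zeta\|\le\sqrt\delta\|\zeta\|+Rh,\quad
 \|P_{k-1}x_k\zeta\|\le\delta\|\zeta\|+\sqrt\delta\,h .
\]
Therefore
\begin{align*}
 \|(1+x_k)\zeta\|^2&\le(1+6\delta)\|\zeta\|^2+\tfrac N2h^2,\\
 \|P_{k-1}(1+x_k)\zeta\|^2&\le\|P_{k-1}\zeta\|^2+8\delta\|\zeta\|^2+\tfrac12h^2 .
\end{align*}
So the forms $Q_k(\zeta)=\|\zeta\|^2+N\|P_k\zeta\|^2$ satisfy $Q_{k-1}((1+x_k)\zeta)\le(1+10N\delta)Q_k(\zeta)$. We iterate this for $k=1,\dots,m$.
\end{proof}

\begin{defn}
A \emph{continuous semigroup} is a continuous map $t\mapsto\mu_t$ from $[0,\infty)$ to $\Sigma_B$ with $\mu_{t+t'}=\mu_t\mu_{t'}$ and $\sup_{t\le1}\|\mu_t\|<\infty$. The idempotent $\mu_0$ may differ from $1$.
\end{defn}

\begin{prop}\label{prop:exp}
Let $(x_n)$ be tangent to $\xi$, and let $\nu_n$ be the law of $1+x_n$. Then $\nu_n^{\lfloor nt\rfloor}$ converges, locally uniformly in $t\ge0$, to a law $\Exp(t\xi)$ that depends only on $t\xi$. These laws form a continuous semigroup starting at $1$, and their moments are smooth in $t$. If $a_t$ has law $\Exp(t\xi)$, then
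\begin{equation}\label{eq:gen}
 \E(P(a_t-1))=t\,\xi(P)+O(t^2),\qquad P\in\cJ .
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{lem:norm}, the laws $\nu_n^j$ with $j\le nT$ are uniformly bounded for each $T$. Fix $k$, and let $m(\mu_a)$ be the finite-dimensional vector of moments of $a-1$ of degrees $1$ to $k$. There is a polynomial map $\Pi$ with $m(\mu\nu)=\Pi(m(\mu),m(\nu))$. We have $m(1)=0$ and $m(\nu_n)=\xi/n+o(1/n)$. So $m_j=m(\nu_n^j)$ satisfies
\[
 m_{j+1}=m_j+\tfrac1n\,\partial_2\Pi(m_j,0)\,\xi+o(1/n)
\]
uniformly in $j\le nT$. This is a bounded Euler scheme for the polynomial differential equation $\dot m=\partial_2\Pi(m,0)\xi$ with initial value $0$. Hence it converges uniformly on $[0,T]$ to the unique solution. The limits are laws by compactness, and they form a semigroup by continuity of $\boxtimes$. The case $j=0$ shows that $\partial_2\Pi(0,0)\xi=\xi$, which gives \eqref{eq:gen}.
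\end{proof}

\subsection{Semigroups starting at an idempotent}

\begin{thm}\label{thm:semi}
The continuous semigroups in $\Sigma_B$ with non-degenerate $\mu_0$ are exactly the families
\begin{equation}\label{eq:LK}
 \mu_t=g\,\Ind\big(\eps_p\boxtimes\Exp(t\xi)\big)\,g^{-1},
\end{equation}
where $g\in B^\times$, the pair $(D,p)$ is admissible, and $\xi$ is the generator of a L\'evy triple over $D$.
\end{thm}

\begin{proof}
Since $\eps_p$ is a central idempotent of $\Sigma_D$, formula \eqref{eq:LK} defines such a semigroup. Conversely, by Theorem \ref{thm:idem} we may assume that $\mu_0=\eps_{D,p}$. By Lemma \ref{lem:corner}, each $\mu_t=\mu_0\mu_t\mu_0$ lies in $\Ind\Sigma_D$. So we may assume that $B=D$ and $\mu_0=\eps_p$.

Let $a\in\cA$ have law $\mu_{1/n}$. It need not be close to $1$. We will show that it is close to a unitary that $\eps_p$ absorbs. All implied constants are independent of $n$.

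\emph{Step 1: $a$ almost commutes with $B$.} A continuous semigroup of matrices is smooth. Writing $\Phi_t=\Phi_{\mu_t}$, we thus have $\E(a)=p+O(1/n)$ and $\Phi_{1/n}=\Id+O(1/n)$. For $b\in B$ with $\|b\|\le1$, it follows that
\begin{align*}
 \|ab-ba\|_2^2&=\tau(\Phi_{1/n}(bb^*))-2\operatorname{Re}\tau(\Phi_{1/n}(b)b^*)+\tau(b\Phi_{1/n}(1)b^*)=O(1/n),\\
 \|ap-p\|_2^2&=\tau(\Phi_{1/n}(p))-2\operatorname{Re}\tau(\E(a)p)+\tau(p)=O(1/n).
\end{align*}

\emph{Step 2: $a$ is almost unitary.} For small $t$, both $\Phi_t(1)$ and $\Phi_t^*(1)$ are at least $1/2$. By positivity and the semigroup law, they are at least some $\lambda>0$ for all $t\le1$. Let $a_1,\dots,a_n$ be free copies of $a$, and put
\[
 c_k=a_1\cdots a_k,\qquad \beta_k=\Phi_{1-k/n}(1),\qquad h_k=a_k\beta_ka_k^*-\beta_{k-1}.
\]
Then $\E(h_k)=0$ and $c_nc_n^*=\beta_0+\sum_kc_{k-1}h_kc_{k-1}^*$. By Lemma \ref{lem:var}, this sum is orthogonal and $\lambda^2\sum_k\|h_k\|_2^2\le\|\mu_1\|^4$. So $\|h_k\|_2=O(n^{-1/2})$ for some $k$. Since
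\[
 \beta_k(a_ka_k^*-1)=h_k-[a_k,\beta_k]a_k^*+\beta_{k-1}-\beta_k,
\]
Step 1 gives $\|aa^*-1\|_2=O(n^{-1/2})$.

\emph{Step 3: removing the unitary.} Let $a'\in B'\cap\cA$ be the average of $uau^*$ over the unitary group of $B$. By Step 1, $\|a-a'\|_2=O(n^{-1/2})$. Let $v_0$ be a unitary polar part of $qa'$ in the finite von Neumann algebra $q(B'\cap\cA)$, and put $v=p+v_0$. Then $v$ is a unitary commuting with $B$, we have $vp=p$, and Steps 1 and 2 give $\|a-v\|_2=O(n^{-1/2})$. So $x_n=v^*a-1$ is bounded, and $\|x_n\|_2^2=O(1/n)$.

As $v$ commutes with $B$, we have $\E(v^*aba^*v)=\Phi_{1/n}(b)$. Hence $\E(x_n)b+b\E(x_n)^*=O(1/n)$ for $\|b\|\le1$. Moreover $p\E(x_n)=p\E(a)-p=O(1/n)$. It follows that $\E(x_n)=ih+O(1/n)$, where $h=qh$ is a self-adjoint central element of $B$ with $\|h\|=O(n^{-1/2})$. Replacing $v$ with $ve^{ih}$ preserves the properties above and achieves $\E(x_n)=O(1/n)$.

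\emph{Step 4: passing to the limit.} By the Cauchy--Schwarz inequality, every moment of $x_n$ is now $O(1/n)$. So a subsequence is tangent to some $\xi$, which is a generator by Lemma \ref{lem:triple}. Let $\nu_n$ be the law of $1+x_n$. If $w$ is a stable letter over $\cA$, so is $wv^*$, by Lemma \ref{lem:stable}. Hence $\eps_p\nu_n=\eps_p\mu_{1/n}=\mu_{1/n}$. By centrality, $\mu_{k/n}=\eps_p\nu_n^k$ for all $k$. Proposition \ref{prop:exp} yields $\mu_t=\eps_p\Exp(t\xi)$.
\end{proof}

\section{Infinite divisibility}\label{sec:id}

\subsection{The embedding theorem and the classification}

\begin{defn}
\begin{enumerate}
\item A law $\mu\in\Sigma_B$ is \emph{infinitely divisible} if for every $n\ge1$ there is $\nu\in\Sigma_B$ with $\nu^n=\mu$.
\item It \emph{has bounded roots} if there are $R\ge1$ and, for infinitely many $j$, laws $\nu_j$ with $\nu_j^{j!}=\mu$ and $\|\nu_j^k\|\le R$ for all $k\le j!$.
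\end{enumerate}
\end{defn}

\begin{prop}\label{prop:roots}
Every regular infinitely divisible law has bounded roots.
\end{prop}

\begin{proof}
This is proved in Section \ref{ssec:roots}.
\end{proof}

The passage from rational to real times in the next proof follows the pattern known for locally compact groups \cite[Ch.~III]{Heyer}.

\begin{prop}\label{prop:embed}
Let $\mu$ be non-degenerate with bounded roots $\nu_j$. Then $\mu=\mu_1$ for a continuous semigroup with non-degenerate $\mu_0$, in which every $\mu_t$ is a limit of powers of the $\nu_j$.
\end{prop}

\begin{proof}
Along a subsequence, $f(r)=\lim_j\nu_j^{r\,j!}$ exists for all rational $r>0$. We have $f(r+r')=f(r)f(r')$, $f(1)=\mu$ and $\|f(r)\|\le R^{\lceil r\rceil}$. For real $t\ge0$, let $F_t$ be the fibre over $t$ of the closure of the graph of $f$. This closure is compact over bounded intervals. The sets $F_t$ are nonempty, all their elements commute, and $F_tF_{t'}\subseteq F_{t+t'}$. Taking limits in $f(r')=f(r)f(r'-r)$ gives
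\begin{equation}\label{eq:div}
 F_{t'}=\rho\,F_{t'-t}\qquad\text{for }\rho\in F_t\text{ and }t<t'.
\end{equation}

Let $\rho\in F_0$. Then $f(r)\in\rho F_r$ for all $r$, and letting $r\to0$ gives $F_0=\rho F_0$. So $F_0$ is a compact group. By \eqref{eq:div}, its neutral element $e$ acts trivially on every $F_t$. In particular $e\mu=\mu e=\mu$, so $e$ is non-degenerate. For $\rho,\rho'\in F_t$, we have $\rho'f(r)\in\rho F_r$. Letting $r\to0$ with $f(r)\to e$, we obtain
\begin{equation}\label{eq:coset}
 F_t=\rho\,F_0\qquad\text{for every }\rho\in F_t .
\end{equation}

Let $G$ be the group of units of the finite-dimensional algebra $L(e)(B\times\End B)L(e)$. It is open in this algebra and contains $L(F_0)$. So it contains $L(F_t)$ for small $t$, and then for all $t$ by \eqref{eq:coset}. By Theorem \ref{thm:idem}, the map $L$ is injective on $F_0$. By \eqref{eq:coset}, it is therefore injective on each $F_t$.

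Extend $r\mapsto(r,L(f(r)))$ to a group morphism $\mathbb Q\to\mathbb R\times G$, and let $\Gamma$ be the closure of its image. This is an abelian Lie group. Its fibre over $t>0$ is $L(F_t)$, and hence its fibre over $0$ is $L(F_0)$. The projection $\Gamma\to\mathbb R$ is onto with compact kernel, so $\Gamma$ has finitely many components. The group of components is a quotient of $\mathbb Q$, and is therefore trivial.

The exponential map of a connected abelian Lie group is onto. So there is a one-parameter subgroup $t\mapsto(t,\ell_t)$ of $\Gamma$ with $\ell_1=L(\mu)$. For $t\ge0$, let $\mu_t$ be the unique element of $F_t$ with $L(\mu_t)=\ell_t$. Uniqueness gives $\mu_1=\mu$ and the semigroup law. Together with compactness, it also gives continuity.
\end{proof}

\begin{thm}\label{thm:main}
Let $B$ be a finite-dimensional $C^*$-algebra with a faithful tracial state. Let $\mu\in\Sigma_B$ be the law of a bounded variable that has invertible mean or trivial kernel. The following are equivalent.
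\begin{enumerate}
\item The law $\mu$ is infinitely divisible.
\item There is a continuous semigroup with $\mu_1=\mu$.
\item There are $g\in B^\times$, an admissible pair $(D,p)$ and a L\'evy triple over $D$, with generator $\xi$, such that
\[
 \mu=g\,\Ind(\eps_p\boxtimes\Exp\xi)\,g^{-1}.
\]
\end{enumerate}
If the mean is invertible, they hold if and only if $\mu=\Exp\xi$ for the generator $\xi$ of a L\'evy triple over $B$.
\end{thm}

\begin{proof}
Propositions \ref{prop:roots} and \ref{prop:embed} and Theorem \ref{thm:semi} show that (1) implies (3). By Theorem \ref{thm:semi}, (3) implies (2), and clearly (2) implies (1). If the mean is invertible, then $p=1$, and so $D\supseteq pBp=B$. Hence $\mu_0=1$, and we can take $g=\Phi_{\mu_0}(1)^{1/2}=1$.
\end{proof}

\begin{rmk}
By \eqref{eq:gen}, a semigroup starting at $1$ determines its generator. A single law does not, since one can for instance add $2\pi i$ to $\gamma$. We do not describe all the generators of a given law.
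\end{rmk}

\begin{coroll}\label{cor:unitary}
The laws of unitaries that have unitary roots of all orders are the laws $\Ind(\eps_p\boxtimes\Exp\xi)$, where $(D,p)$ is admissible and the triple of $\xi$ satisfies
\[
 s^*=-s,\qquad 1+y\text{ is unitary},\qquad \gamma+\gamma^*+\xi(XX^*)=0 .
\]
\end{coroll}

\begin{proof}
Put $W=X+X^*+XX^*$. For any generator, $\tau(\xi(W^2))=\|s+s^*\|_2^2+\Tr(W(y)^2)$. The same holds for $W'=X+X^*+X^*X$.

If the roots are unitary, Proposition \ref{prop:embed} gives a semigroup of unitary laws. In the proof of Theorem \ref{thm:semi}, we then have $g=1$ and $1+x_n$ is unitary. So $\xi$ vanishes on $W$, $W^2$ and $W'^2$, which gives the three conditions.

Conversely, assume these conditions, and let $(x_n)$ be tangent to $\xi$. Then $h=W(x_n)$ satisfies $n\,\E_D(h)\to0$ and $n\|h\|_2^2\to0$. Let $c_k$ be the partial products of free copies of $1+x_n$. We have $c_kc_k^*-1=\sum_{i\le k}c_{i-1}h_ic_{i-1}^*$, with $h_i$ the corresponding copies of $h$. By Lemmas \ref{lem:var} and \ref{lem:norm}, the $2$-norm of this sum is $O(n\|\E_D(h)\|+\sqrt n\|h\|_2)$ for $k\le nt$. So $\Exp(t\xi)$ is the law of a unitary.
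\end{proof}

Consider now joint $*$-distributions of tuples $(a_i)_{i\in J}$, with $J$ finite, in a tracial von Neumann algebra. Their convolution is given by the componentwise product of free tuples. Call a tuple \emph{exponential} if its distribution is the limit, along a sequence of integers $n$, of the $n$-th convolution powers of tuples $(1+x_{n,i})_{i\in J}$, where the $x_{n,i}$ are uniformly bounded and $n$ times each of their joint $*$-moments converges.

\begin{coroll}\label{cor:tuples}
A tuple $(a_i)_{i\in J}$ of nonzero bounded operators is infinitely divisible if and only if there is a partition $J=J_0\sqcup\dots\sqcup J_m$, with $J_0$ possibly empty, such that in distribution
\[
 a_i=w_lc_i\qquad\text{for } i\in J_l .
\]
Here $w_0=1$, the $w_1,\dots,w_m$ are Haar unitaries, the tuples $(c_i)_{i\in J_l}$ are exponential, and all these unitaries and tuples are $*$-free. In particular, a single infinitely divisible operator with trace zero is R-diagonal.
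\end{coroll}

\begin{proof}
Take $B=M_J(\mathbb C)$ and write tuples as diagonal matrices. They form the closed submonoid of $\Sigma_B$ of laws of variables commuting with the diagonal subalgebra $\Delta\subseteq B$. Such a law is non-degenerate if its entries are nonzero.

Given a root of order $n$, write $a_i=b_ib_i'$, where $b$ and $b'$ are free and have as laws its powers $k$ and $n-k$. The $2$-norm is multiplicative on free products, so $\|b_i'\|_2=\|a_i\|_2^{1-k/n}$. Remark \ref{rmk:basic}(4) gives $\|b_i\|\,\|b_i'\|_2\le\|a_i\|$. Thus the roots are bounded, and Proposition \ref{prop:embed} gives a continuous semigroup of tuples.

We apply Theorem \ref{thm:semi} and its proof. The element $g=\Phi_{\mu_0}(1)^{1/2}$ lies in $\Delta$ and acts trivially. Since $D\supseteq\Delta$, we have $D=\bigoplus_lM_{J_l}(\mathbb C)$ for a partition of $J$. Admissibility means that $p$ is zero or the unit of one block, which we call $J_0$. The variables $x_n$ commute with $\Delta$, so they consist of one tuple for each block.

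It remains to see that $\Ind$ makes these tuples free. If they are realised freely, then alternating products of centred block-diagonal elements and off-block matrix units have expectation zero. So the diagonal matrix is free from $B$ over $D$, and its law is the induced one. This proves the stated form, and the converse follows from \eqref{eq:LK}. For the last claim, note that exponentials have nonzero mean.
\end{proof}

\subsection{The S-transform and the U-transform of an infinitely divisible law}

We use the notation of \cite{ER}. Series of multilinear maps $B^{\otimes n}\to B$ have a product $\cdot$ and a composition $\circ$, which takes precedence and has unit $I$. The cumulant series of $a$ is $K^a_n(b_1,\dots,b_n)=\kappa_{n+1}(a,b_1a,\dots,b_na)$. If $\E(a)\in B^\times$, the S-transform is the unique solution of
\begin{equation}\label{eq:S}
 S_a=\big(K^a\circ(I\cdot S_a)\big)^{-1},
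\end{equation}
and \eqref{eq:twist} holds for free variables with invertible means. These series record the moments of $a$ that do not involve $a^*$. For a series $F$, we write $F(b)=\sum_nF_n(b,\dots,b)$ when this converges.

To a generator $\xi$ we attach the series $K_n(b_1,\dots,b_n)=\xi(Xb_1X\cdots b_nX)$. For small $b$,
\[
 K(b)=\gamma+\E(sbs)+\int yby\,(1-by)^{-1}.
\]

\begin{thm}\label{thm:lax}
The S-transform $S_t$ and the U-transform $U_t$ of $\Exp(t\xi)$ are the unique solution of
\begin{equation}\label{eq:lax}
 \partial_tS_t=-S_t\cdot K\circ U_t,\qquad
 \partial_tU_t=K\circ U_t\cdot U_t-U_t\cdot K\circ U_t,\qquad S_0=1,\quad U_0=I .
\end{equation}
For $t$ in a bounded interval and $b$ small, the series $S_t(b)$ and $U_t(b)$ converge and solve the same equations in $B$. The S-transforms of the infinitely divisible laws in $\Sigma_B$ with invertible mean are exactly the series $S_1$ obtained in this way from L\'evy triples over $B$.
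\end{thm}

\beg{proof}
Let $a_t$ have law $\Exp(t\xi)$. Its mean is $e^{t\gamma}$, so $S_t$ is defined and its components are smooth in $t$. By \eqref{eq:gen}, the moments and the cumulants of $a_h-1$ agree up to $O(h^2)$. Hence $K^{a_h}=1+hK+O(h^2)$ in each degree, and \eqref{eq:S} gives $S_h=1-hK+O(h^2)$. By \eqref{eq:twist},
\[
 S_{h+t}=S_t\cdot S_h\circ U_t=S_t-h\,S_t\cdot K\circ U_t+O(h^2).
\]
This is the first equation, and differentiating $U_t=S_t^{-1}\cdot I\cdot S_t$ gives the second.

Truncated at any degree, \eqref{eq:lax} is a polynomial differential equation in finite dimension, so its solution is unique. The corresponding system in $B\times B$ has the global solution $(e^{-t\gamma},0)$ with initial value $(1,0)$. Its solution with initial value $(1,b)$ is therefore holomorphic in small $b$, on any bounded time interval. The Taylor coefficients solve the truncated equations on the diagonal, so they are those of $S_t(b)$ and $U_t(b)$. The last claim follows from Theorem \ref{thm:main}.
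\end{proof}

\begin{rmk}
\begin{enumerate}
\item If $b$ is central, then $U_t(b)=b$ and $S_t(b)=e^{-tK(b)}$, as in \cite{BV}.
\item By traciality, $\tau(b'K(b))$ is the derivative in the direction $b'$ of
\[
 H(b)=\tau(\gamma b)+\tfrac12\tau(sbsb)-\Tr\big(\log(1-by)+by\big).
\]
So the equation for $U_t(b)$ is the Lie--Poisson equation on the Lie algebra $B$ with Hamiltonian $H$. It conserves $H$ and the spectrum. For quadratic $H$, it is an Euler equation in the sense of Arnold \cite{Arn}.
\end{enumerate}
\end{rmk}

\begin{ex}
Let $B=M_2(\mathbb C)$ with Pauli matrices $\sigma_j$, let $s_1,s_2,s_3$ be free standard semicircular variables, and let $\lambda_j\ge0$. The triple
\[
 \gamma=-\tfrac12(\lambda_1+\lambda_2+\lambda_3),\qquad s=i\sum_j\sqrt{\lambda_j}\,\sigma_j\otimes s_j,\qquad y=0
\]
generates a free unitary Brownian motion, with $K(b)=\gamma-\sum_j\lambda_j\sigma_jb\sigma_j$. For small $b\in\mathfrak{su}(2)$, write $U_t(b)=i\sum_jm_j(t)\sigma_j$. Then \eqref{eq:lax} becomes
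\[
 \dot m_1=4(\lambda_2-\lambda_3)m_2m_3,\qquad
 \dot m_2=4(\lambda_3-\lambda_1)m_3m_1,\qquad
 \dot m_3=4(\lambda_1-\lambda_2)m_1m_2 .
\]
These are the equations of a rigid body. For distinct $\lambda_j$, they are solved by Jacobi's elliptic functions.
\end{ex}

\subsection{Compactness of factors and of roots}\label{ssec:roots}

It remains to prove Proposition \ref{prop:roots}. We fix a regular law $\mu$. We first bound its factors modulo $B^\times$, and then its commuting factors modulo a centraliser. Finally, we find a single conjugation that bounds all the relevant powers of a root.

\begin{lem}\label{lem:factor}
There is $R>0$ such that, whenever $\mu=\nu\nu'$, we have $\|\nu g\|\le R$ and $\|g^{-1}\nu'\|\le R$ for some $g\in B^\times$.
\end{lem}

\begin{proof}
Take $g=\Phi_{\nu'}(1)^{1/2}$, which is invertible by Lemma \ref{lem:reg}. Let $c,c'$ be free with laws $\nu g$ and $g^{-1}\nu'$, and put $a=cc'$. Then $\E(c'c'^*)=1$, and
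\[
 cc^*=\E_{W^*(B,c)}(aa^*),\qquad c'^*\E(c^*c)c'=\E_{W^*(B,c')}(a^*a).
\]
So $\|c\|\le\|\mu\|$ and $\|c'\|^2\le\|\mu\|^2/\lambda$, where $\lambda$ is the least eigenvalue of $\E(c^*c)$. We must bound $\lambda$ from below in terms of $\mu$. If $f\in B$ is its spectral projection, then
\[
 \|a-c(1-f)c'\|_2^2=\tau(cfc^*)\le\lambda .
\]
Suppose that $\E(a)$ is invertible. Since $\E(c)(1-f)\E(c')$ is not, $\sqrt\lambda$ is at least the distance in $L^2(B)$ from $\E(a)$ to $B\setminus B^\times$.

Suppose instead that $a$ has trivial kernel. Let $\tau_0$ be the least trace of a nonzero projection of $B$. Choose $\delta>0$, depending only on $\mu$, such that the spectral projection of $|a|$ for $[0,\delta]$ has trace at most $\tau_0/2$. The kernel projection $k$ of $(1-f)c'$ has trace at least $\tau_0$. Therefore $\lambda\ge\|ak\|_2^2\ge\delta^2\tau_0/2$.
\end{proof}

For a law $\nu=\mu_c$, put $\cZ(\nu):=\{z\in B: zc=cz\}$. This subalgebra of $B$ need not be self-adjoint.

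\begin{lem}\label{lem:cyclic}
Let $c,c'$ be free with non-degenerate laws $\nu,\nu'$. There is an isomorphism of algebras $\theta:\cZ(\nu'\nu)\to\cZ(\nu\nu')$ with $cz=\theta(z)c$. It is given by $\theta(z)=\Phi_\nu(z)\Phi_\nu(1)^{-1}$.
\end{lem}

\begin{proof}
Suppose $c'cz=zc'c$. Multiplying by $c'^*$ on the left and projecting onto $W^*(B,c)$, we get $\Phi^*_{\nu'}(1)cz=\Phi^*_{\nu'}(z)c$. So $cz=\theta(z)c$ for some $\theta(z)\in B$. Multiplying by $c^*$ on the right and applying $\E$ gives the stated formula. In particular $\theta(z)$ is unique, and $\theta$ is a morphism. It is injective, because $cz=0$ implies $\Phi_\nu^*(1)z=0$.

Next, we have $(c'\theta(z)-zc')cc^*=0$. Projecting onto $W^*(B,c')$ gives $c'\theta(z)=zc'$. Hence $cc'\theta(z)=czc'=\theta(z)cc'$. By symmetry the two algebras have the same dimension, so $\theta$ is onto.
\end{proof}

\begin{defn}
Let $\cZ=\cZ(\mu)$, and let $Z$ be its group of units. Let $\mathcal M$ be the set of non-degenerate laws $\nu=\mu_c$ for which there is an automorphism $\theta_\nu$ of $\cZ$ with $cz=\theta_\nu(z)c$ for all $z\in\cZ$.
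\end{defn}

The set $\mathcal M$ is a monoid containing $Z$ and $\mu$, with $\theta_z=\Ad z$ and $\theta_\mu=\Id$. The formula $\theta_\nu(z)=\Phi_\nu(z)\Phi_\nu(1)^{-1}$ shows that $\nu\mapsto\theta_\nu$ is a continuous morphism, and that $\mathcal M$ is closed in the set of non-degenerate laws. By Lemma \ref{lem:cyclic}, $\mathcal M$ contains every \emph{commuting factor} of $\mu$, that is, every $\nu$ such that $\nu\nu'=\nu'\nu=\mu$ for some $\nu'$.

\begin{lem}\label{lem:compact}
There is a compact set $\mathcal C\subseteq\mathcal M$, bounded in norm, such that every commuting factor of $\mu$ lies in $\mathcal CZ$.
\end{lem}

\begin{proof}
Let $R$ be as in Lemma \ref{lem:factor}. Let $\mathcal P$ be the compact set of pairs $(\rho,\rho')$ of laws of norm at most $R$ with $\rho\rho'=\mu$. All these laws are regular. Fix a variable $a$ with law $\mu$. The complex algebraic group $B^\times$ acts by conjugation on the finite-dimensional space spanned by $BaB$. Let $\mathcal O$ be the orbit of $a$, and let
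\[
 Q=\{x\in\overline{\mathcal O}: \mu_x=\rho'\rho\text{ for some }(\rho,\rho')\in\mathcal P\}.
\]
This set is closed and bounded by $R^2$, hence compact.

The stabiliser of $x$ is the group of units of $\cZ(\mu_x)$. By Lemma \ref{lem:cyclic}, every $x\in Q$ has a stabiliser of the same dimension as that of $a$. On the other hand, $\mathcal O$ is locally closed, and $\overline{\mathcal O}\setminus\mathcal O$ is a union of orbits of smaller dimension \cite[\S1.8]{Borel}. Therefore $Q\subseteq\mathcal O$. The map $g\mapsto g^{-1}ag$ induces a homeomorphism $Z\backslash B^\times\to\mathcal O$. So there is a compact set $E\subseteq B^\times$ such that $g^{-1}ag\in Q$ implies $g\in ZE$.

Now let $\nu\nu'=\nu'\nu=\mu$, and take $g$ from Lemma \ref{lem:factor}. Then $(\rho,\rho')=(\nu g,g^{-1}\nu')$ lies in $\mathcal P$, and $\rho'\rho=g^{-1}\mu g$. Hence $g=zh$ with $z\in Z$ and $h\in E$, so that $\nu z=\rho h^{-1}$. The laws $\rho h^{-1}$ with $(\rho,\rho')\in\mathcal P$ and $h\in E$ are non-degenerate and form a bounded compact set. Its intersection with $\mathcal M$ is the required set $\mathcal C$.
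\end{proof}

We use two classical facts about Lie groups.
\begin{enumerate}
\item[(a)] Let $C$ be a compact subgroup and $V$ a neighbourhood of the identity. Every compact subgroup contained in a small enough neighbourhood of $C$ is conjugated into $C$ by an element of $V$ \cite[\S5.3]{MZ}.
\item[(b)] A Lie group with finitely many components has a compact subgroup into which all its compact subgroups can be conjugated \cite[Ch.~XV, Thm.~3.1]{Hoch}.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:roots}]
Choose $\nu_j$ with $\nu_j^{j!}=\mu$. The laws $\nu_j^k$ with $0\le k\le j!$ are commuting factors of $\mu$. For $z\in Z$, the law $z\nu_jz^{-1}$ is again a root of $\mu$ of order $j!$. We will make two such replacements.

\emph{Step 1: bounding the automorphisms.} The group $\Aut(\cZ)$ is a complex linear algebraic group. The inner automorphisms form a closed connected normal subgroup $\Inn(\cZ)$, as they are the image of the connected algebraic group $Z$. Let $\pi$ be the quotient map by this subgroup.

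Since $\theta_\mu=\Id$, the group $\Theta_j$ generated by $\theta_{\nu_j}$ is finite. By Lemma \ref{lem:compact}, all the groups $\pi(\Theta_j)$ lie in one compact set. Passing to a subsequence, we may assume that they converge in the Hausdorff distance to a compact subgroup $C$. By (a), there are $\alpha_j\to\Id$ in $\Aut(\cZ)$ with $\alpha_j\Theta_j\alpha_j^{-1}\subseteq\pi^{-1}(C)$ for large $j$.

The group $\pi^{-1}(C)$ has finitely many components, and it equals $E\,\Inn(\cZ)$ for some compact set $E$. By (b), there is a compact group $C_0$ such that each $\Theta_j$ is conjugated into $C_0$ by an element of
\[
 E\,\Inn(\cZ)\,\alpha_j=E\,\alpha_j\,\Inn(\cZ).
\]
So $\Theta_j$ is conjugated by an inner automorphism into a compact set independent of $j$. After replacing each $\nu_j$ with a conjugate under $Z$, all the $\Theta_j$ lie in one compact subset of $\Aut(\cZ)$.

\emph{Step 2: bounding the central part.} Write $\nu=\nu_j$, $n=j!$ and $\theta=\theta_\nu$. All compact sets and constants below are independent of $j$. Let $A$ be the group of units of the centre of $\cZ$, so that $\Inn(\cZ)\cong Z/A$. If $\nu^k=\rho z$ with $\rho\in\mathcal C$, then $\Ad z=\theta_\rho^{-1}\theta^k$ lies in a compact set, by Step 1. So $z$ lies in a compact set modulo $A$. We enlarge $\mathcal C$ accordingly and move the central factor to the left. This gives
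\[
 \nu^k=z_k\rho_k,\qquad z_k\in A,\quad\rho_k\in\mathcal C,\quad\theta_{\rho_k}=\theta^k,\qquad 0\le k<n .
\]
For $0\le k,l<n$, let $m$ be the remainder of $k+l$ modulo $n$. Then
\[
 z_k\theta^k(z_l)\,\rho_k\rho_l=\nu^{k+l}\in\{z_m\rho_m,\ z_m\rho_m\mu\}.
\]
On a compact set of non-degenerate laws $\rho$, both $\Phi_\rho(1)$ and its inverse are bounded. Moreover $\Phi_{z\rho}(1)=z\Phi_\rho(1)z^*$. It follows that $z_m^{-1}z_k\theta^k(z_l)$ lies in a compact subset of $A$.

The group $A$ is a connected abelian Lie group. Its quotient by the maximal compact subgroup is a real vector space, on which $\theta$ acts linearly. If $\zeta_k$ denotes the class of $z_k$, we have shown that
\[
 \zeta_{k+l}=\zeta_k+\theta^k\zeta_l+O(1),\qquad k,l\in\mathbb Z/n\mathbb Z .
\]
Averaging over $l$ gives $\bar\zeta=\zeta_k+\theta^k\bar\zeta+O(1)$, where $\bar\zeta=\frac1n\sum_l\zeta_l$. Choose $z\in A$ with class $\bar\zeta$. Then
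\[
 (z^{-1}\nu z)^k=z^{-1}z_k\theta^k(z)\,\rho_k,\qquad 0\le k<n,
\]
and the factor in front of $\rho_k$ lies in a compact set. The laws $z^{-1}\nu z$ are therefore bounded roots of $\mu$.
\end{proof}

\appendix

\section{Two counterexamples}\label{app}

For scalar-valued unitaries, every limit of an infinitesimal triangular array is infinitely divisible \cite{BB}. This fails in the operator-valued setting.

\begin{ex}
Let $B=\mathbb C^3$ with the uniform trace. Let $s_{12}$ be a self-adjoint semicircular variable with covariance $b\mapsto(b_2,b_1,0)$, and let $s_{23}$ have covariance $b\mapsto(0,b_3,b_2)$. Let $\xi_{kl}$ be the generator of $(-\frac12\E(s_{kl}^2),is_{kl},0)$. By Corollary \ref{cor:unitary} and its proof, these generate semigroups of unitary laws. The law
\[
 \mu=\Exp(\xi_{12})\Exp(\xi_{23})=\Exp(\xi_{12}/n)^n\Exp(\xi_{23}/n)^n
\]
is thus the limit of an infinitesimal array. We have $\Phi_\mu=e^{A_{12}}e^{A_{23}}$, where $A_{kl}$ generates the Markov chain that exchanges $k$ and $l$ at rate one. Its entries $(3,2)$ and $(2,1)$ are positive, and its entry $(3,1)$ is zero.

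If $\mu$ were infinitely divisible, Theorem \ref{thm:main} would place $\Phi_\mu$ on a continuous semigroup of nonnegative matrices starting at the identity. Such a semigroup has the form $e^{-ct}e^{tM}$ with $M$ entrywise nonnegative, so its pattern of zeros is the same for all $t>0$. But the entry $(3,1)$ of $\Phi_\mu^2$ is positive. Hence $\mu$ is not infinitely divisible, although it is a product of two such laws.
\end{ex}

Finite dimension cannot be dropped from the embedding of unitary laws.

\begin{ex}
Let $G$ be the compact dual of the discrete group $\mathbb Q$. Let $B=L^\infty(G)$, with its basis of characters $(e_r)_{r\in\mathbb Q}$. For $\chi\in G$, let $\mu^\chi$ be the law of the canonical unitary $u$ of the crossed product $B\rtimes\mathbb Z$ in which $ue_ru^*=\chi(r)e_r$. By freeness, $\mu^\chi\mu^{\chi'}=\mu^{\chi\chi'}$. As $G$ is divisible, $\mu^\chi$ has unitary roots of all orders.

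Choose $\chi(1)$ of infinite order, and then $\chi(1/n!)$ with nonpositive real part for all $n\ge2$. The character $\chi$ is injective, so $\Phi_{\mu^\chi}$ has simple eigenvalues. Suppose that $\mu^\chi=\mu_1$ for a semigroup of laws of unitaries $u_t$ with weakly continuous moments. The contractions $\Phi_{\mu_t}$ commute with $\Phi_{\mu^\chi}$ and divide its powers. Hence $\Phi_{\mu_t}(e_r)=\chi_t(r)e_r$ with $|\chi_t(r)|=1$. This forces $u_te_ru_t^*=\chi_t(r)e_r$, so $\chi_t$ is a character of $\mathbb Q$. By continuity, $\chi_t(r)=e^{i\alpha tr}$ for some real $\alpha$. Then $\chi(1/n!)\to1$, which is a contradiction.
\end{ex}

\end{document}
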